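# Tight iteration bounds for log-barrier block coordinate descent on nonconvex nonsmooth problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Asynchronous block coordinate descent with time perturbation (ATP) minimizes a smooth function plus separable nonconvex penalties under linear inequalities by following a logarithmic barrier. Liu et al. (2019) stated that it reaches accuracy $\epsilon$ in $O(1/\epsilon)$ inner iterations. We disprove this bound and determine the worst-case expected complexity of the delay-free method. Under the original assumptions it is $\exp(\Theta(1/\epsilon))$. For penalties that are $p$-Hölder on convex domains, $0<p\le1$, it is $\Theta(\epsilon^{-4/p})$. A stricter line search improves this to $\Theta(\epsilon^{-1-2/p})$. With ATP's barrier schedule and stopping criterion, no block order and no step sizes satisfying its decrease condition do better. The bound $\Omega(\epsilon^{-1-2/p})$ and the exponential lower bound persist with high probability under random block selection and arbitrary bounded delays. This extension requires either the stricter line search, or the original one with a fixed first trial and a backtracking factor of at least two. The hard instances depend on $\epsilon$, but have at most eight variables and uniformly bounded problem constants.

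**Key words:** Iteration complexity; Lower bound; Block coordinate descent; Logarithmic barrier; Time perturbation; Nonconvex nonsmooth optimization

## 1 Introduction

Sparse estimation often combines a nonconvex penalty with linear side constraints. The resulting problems have the form

$$\min_x\ \Psi(x):=f(x)+\sum_{i=1}^n r_i(x_i)\qquad\text{s.t.}\quad \sum_{i=1}^nA_ix_i\le b,\tag{1}$$

where $f$ is smooth and each $r_i$ is lower semicontinuous. Liu et al. (2019) proposed the ATP method for problem (1). It moves the constraints into a logarithmic barrier, reduces the barrier parameter geometrically, and applies proximal updates to random blocks. Workers delay their writes at random, which is called time perturbation.

Theorem 2 of that paper gives $O(1/\epsilon)$ inner iterations. Its proof, which involves no stale reads, finds an iteration whose squared step length is at most the barrier parameter. The stopping criterion needs more, because the residual is controlled by the step length multiplied by the barrier curvature. This curvature is unbounded, and we show that its growth depends on the modulus of continuity of the penalties.

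Our contributions are as follows. All bounds concern ATP's barrier schedule and stopping criterion, on problems with bounded constants.

1. For $p$-Hölder penalties on convex domains, delay-free ATP needs $\Theta(\epsilon^{-4/p})$ expected updates in the worst case (Theorems 1 and 3). The lower bound uses a block of dimension five.

2. A majorization line search reduces this to $O(\epsilon^{-1-2/p})$. This is optimal among all delay-free block orders and step sizes that satisfy ATP's decrease condition, even for scalar blocks (Theorems 1 and 2).

3. Without the Hölder assumption, the delay-free complexity is $\exp(\Theta(1/\epsilon))$ for both line searches. A log-sum penalty attains the lower bound (Theorems 1 and 2).

4. The lower bounds in items 2 and 3 persist with high probability under bounded time perturbation and random block selection. For the original line search, we require a fixed first trial and a backtracking factor of at least two (Theorem 2).

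5. One fixed problem in three variables already violates the $O(1/\epsilon)$ bound in the absence of delays (Proposition 1).

For Lipschitz penalties, a class that includes the smoothly clipped absolute deviation (SCAD), the exponents in items 1 and 2 are 4 and 3. For $p=1/2$ they are 8 and 5.

## 2 Related work

The closest results are those of Hinder and Ye (2018) for smooth problems. They showed that gradient descent on a logarithmic barrier with a constant step can take exponentially many iterations. They also showed that adaptive steps reach an approximate Fritz John point in $O(\epsilon^{-3})$ iterations. Usmanova et al. (2022) obtained the same order in a stochastic setting. Our lower bounds allow adaptive steps. For block updates, they show that the exponent 3 cannot be lowered, and that a non-Lipschitz penalty can raise it or restore exponential behavior.

For nonsmooth objectives, De Marchi and Themelis (2022) proved finite termination and asymptotic properties of an interior proximal gradient method. Azmi and De Marchi (2026) derived upper complexity estimates from slack and curvature bounds, under an explicit hypothesis on the subproblems. We know of no earlier matching bounds in terms of the Hölder exponent. Methods that scale their steps by the barrier geometry attain $O(\epsilon^{-2})$ for their own problem classes and stationarity measures (Bian et al., 2015; Haeser et al., 2019; Dvurechensky and Staudigl, 2024). They lie outside the family studied here.

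Unconstrained lower bounds with exponent 2 include those of Cartis et al. (2010), which use unbounded trajectories, and Carmon et al. (2020), which use growing dimension. Here both the domain and the dimension stay bounded. We therefore use a self-similar path, an idea going back to Whitney (1935) and related to the embeddings of Assouad (1983). Turning a lattice path into a smooth valley follows Vavasis (1993) and Bubeck and Mikulincer (2020).

Three other tools are borrowed. The local curvature estimate follows Hinder and Ye (2018). Bounding the residual over a sweep is standard (Bolte et al., 2014). So is the maximum principle for asynchronous averaging (Bertsekas and Tsitsiklis, 1989).

## 3 Problem formulation

Let $a_1,\dots,a_m$ be the rows of $[A_1,\dots,A_n]$, and put

$$s_l(x)=b_l-\langle a_l,x\rangle,\qquad s(x)=\min\{1,s_1(x),\dots,s_m(x)\}.$$

Write $X_i=\operatorname{dom}r_i$ and $X=\prod_iX_i$. The initial point $x^0\in X$ satisfies $s(x^0)>0$. The first three assumptions are those of Liu et al. (2019) and hold throughout.

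**Assumption 1** The gradient of $f$ is $L$-Lipschitz.

**Assumption 2** Each $r_i$ is proper and lower semicontinuous, and $X$ is compact.

**Assumption 3** The proximal mappings of the $r_i$ are available.

The next assumption is used only where stated.

**Assumption 4** Each $X_i$ is convex, and $|r_i(y)-r_i(y')|\le M\|y-y'\|^p$ on $X_i$, where $p\in(0,1]$.

**Definition 1** A feasible $x\in X$ is *$\epsilon$-stationary* if some $y\ge0$ satisfies $y_ls_l(x)\le\epsilon$ for all $l$ and

$$\operatorname{dist}\big(-\nabla_if(x)-A_i^{\mathrm T}y,\ \partial r_i(x_i)\big)\le\epsilon\quad\text{for all }i.$$

Here $\partial$ is the limiting subdifferential.

**Definition 2** An instance has *size at most $\Lambda$* if

$$n,\quad m,\quad L,\quad \operatorname{diam}X,\quad \max_X\|\nabla f\|,\quad \max_l\|a_l\|,\quad 1/s(x^0),\quad \Psi(x^0)-\min_X\Psi$$

are all at most $\Lambda$. Under Assumption 4 we also require $M\le\Lambda$.

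Positive constants $c,C$ may change from line to line. They depend only on $\Lambda$, $p$, and the algorithm parameters below, and never on $\epsilon$ or the delay bound.

## 4 Barrier block coordinate descent with time perturbation

Fix $\mu_0\in(0,1]$ and $\gamma\in(0,1)$. Outer loop $k$, called a *stage*, uses $\mu=\mu_k=\gamma^k\mu_0$ and starts from the last iterate of the preceding stage. With $S_l=\max_Xs_l$, define

$$\phi_\mu(x)=f(x)-\mu\sum_l\log\frac{s_l(x)}{S_l},\qquad \Phi_\mu=\phi_\mu+\sum_ir_i.$$

Both functions equal $+\infty$ unless $s(x)>0$. The constants $S_l$ do not affect the algorithm. An update of block $i$ with parameter $h>0$ computes

$$x_i^+\in\arg\min_y\Big\{r_i(y)+\langle\nabla_i\phi_\mu(x),y-x_i\rangle+\frac h2\|y-x_i\|^2\Big\}.\tag{2}$$

We write $\Delta=x_i^+-x_i$, and $x^+$ for $x$ with block $i$ replaced by $x_i^+$.

### 4.1 Block variable selection rule

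Under the *randomized rule*, each block has probability at least $\pi_{\min}>0$ of being written next, given the preceding updates. Some lower bounds allow any order, including adaptive ones.

### 4.2 Line search criteria

Fix $\sigma\in(0,1)$. ATP accepts an update if

$$\Phi_\mu(x)-\Phi_\mu(x^+)\ge\frac{\sigma h}2\|\Delta\|^2.\tag{A}$$

We also consider the majorization criterion (cf. Beck and Teboulle, 2009)

$$\phi_\mu(x^+)\le\phi_\mu(x)+\langle\nabla_i\phi_\mu(x),\Delta\rangle+\frac{(1-\sigma)h}2\|\Delta\|^2.\tag{M}$$

Comparing $x_i^+$ with $x_i$ in (2) shows that (M) implies (A). *Backtracking* starts from any $h\in[H_{\min},H_{\max}]$, where $H_{\min}>0$, and multiplies $h$ by $\eta>1$ until the chosen criterion holds.

### 4.3 Stopping criterion

A stage ends after the first update whose resulting iterate satisfies

$$\operatorname{dist}\big(-\nabla_i\phi_\mu(x),\ \partial r_i(x_i)\big)\le\mu\quad\text{for all }i.\tag{3}$$

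This is criterion (7) of Liu et al. (2019), with the multiplier sign matched to their barrier gradient. Such an iterate is $\mu$-stationary with $y_l=\mu/s_l(x)$.

We take $\epsilon\in\{\mu_k\}$ and call the stage with $\mu=\epsilon$ the *last stage*. Let $T(\epsilon)$ be the total number of updates until it ends, possibly infinite.

### 4.4 Time perturbation

Let $\tau\ge0$ bound the delays. An update reads a point $\hat x$, each block of which comes from one of the last $\tau+1$ iterates of the current stage. It evaluates (2) and the line search at $\hat x$, and then overwrites block $i$. The delays are otherwise arbitrary, and several workers may hold the same block. The case $\tau=0$ is *delay-free*.

## 5 Upper bounds on the iteration complexity

In this section $\tau=0$. On $X$ we have $\Phi_\mu\ge\Psi$, and $\Phi_\mu$ is nondecreasing in $\mu$. Hence $\Phi_\mu(x)-\min_X\Psi$ is nonnegative and nonincreasing along the whole run, and it starts below $C$. The total decrease is therefore at most $C$, and every iterate satisfies

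$$s(x)\ge c\,e^{-C/\mu},\qquad r_i(x_i)-\min r_i\le C.\tag{4}$$

When Assumption 4 is not imposed, we put $p=0$. In either case, $r_i(x_i)-r_i(y)\le C\|x_i-y\|^p$ at every iterate, for all $y\in X_i$.

We first bound the proximal parameter.

**Lemma 1** At an iterate with $s=s(x)$, backtracking with either criterion returns $h\le C(\mu+s^p)/s^2$.

**Proof** Let $g=\nabla\phi_\mu(x)$, so that $\|g\|\le C(\mu+s^p)/s$. By (2),

$$\tfrac h2\|\Delta\|^2\le\|g\|\|\Delta\|+C\|\Delta\|^p.$$

If $h$ exceeds a large multiple of $(\mu+s^p)/s^2$, this forces $\|\Delta\|\le s/(2\Lambda)$. All slacks then stay at least $s/2$ along the step. There $\nabla\phi_\mu$ has Lipschitz constant at most $C(1+\mu/s^2)\le(1-\sigma)h$, so (M) and (A) hold. The constants $\eta$ and $H_{\max}$ are absorbed because $s^{p-2}\ge1$. ∎

The next lemma shows that a Hölder penalty cannot hold a slack far below $\mu^{1/p}$.

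**Lemma 2** Under Assumption 4 there is $c_1\in(0,1]$ with the following property. If $s=s(x)<c_1\mu^{1/p}$, then for some block, backtracking with either criterion lowers $\Phi_\mu$ by at least $c\mu$.

**Proof** The constant $c_1$ is chosen last. With $g=\nabla\phi_\mu(x)$,

$$\langle g,x^0-x\rangle=\langle\nabla f(x),x^0-x\rangle+\mu\sum_l\Big(1-\frac{s_l(x^0)}{s_l(x)}\Big)\le C-\frac{\mu}{\Lambda s}.$$

Since $\mu/s\ge1/c_1$, for small $c_1$ some block $i$ satisfies $\langle g_i,e\rangle\le-c_2\mu/s$, where $e=x_i^0-x_i$ and $c_2>0$ is a constant. Also $\|g_i\|\le C\mu/s$, and Lemma 1 gives $h\le C\mu/s^2$ for the accepted parameter.

Put $\lambda=\kappa\min\{1,\mu/(sh)\}$, with the constant $\kappa\le1$ so small that $h\lambda^2\|e\|^2\le c_2\lambda\mu/s$. Then $\lambda\ge cs$, and hence $\lambda^p\le Cc_1^p\lambda\mu/s$.

Let $\mathcal M(\Delta')$ be the objective of (2) at $x_i+\Delta'$, minus $r_i(x_i)$. Convexity gives $x_i+\lambda e\in X_i$. For small $c_1$,

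$$\mathcal M(\Delta)\le\mathcal M(\lambda e)\le-\frac{c_2\lambda\mu}{2s}+C\lambda^p\le-\frac{c_2\lambda\mu}{3s}.$$

If $\|\Delta\|\le\lambda$, we also have $\mathcal M(\Delta)\ge-C\|\Delta\|\mu/s-c_2\lambda\mu/(6s)$. Thus $\|\Delta\|\ge c\lambda$ in all cases. By (A), the decrease is at least

$$c\,h\lambda^2\ge c\min\{h,\ \mu^2/(s^2h)\}\ge c\mu.\qquad∎$$

Under Assumption 4, put $\rho=c_1\mu^{1/p}$ and $\Gamma=\mu/\rho^2$. Otherwise let $\rho\le1$ be the slack bound in (4), and put $\Gamma=\rho^{-2}$. In both cases $\Gamma\ge\max\{1,\mu/\rho^2\}$. On the convex set $\{s\ge\rho/2\}$, the gradient $\nabla\phi_\mu$ is $C\Gamma$-Lipschitz, and at iterates in this set backtracking returns $h\le C\Gamma$. Let $B=\lceil\log(2n)/\pi_{\min}\rceil$.

**Lemma 3** Suppose that $B$ consecutive backtracking updates of one stage start with $s(x)\ge\rho$, include every block, and end at a point violating (3). Then their total decrease $D$ is at least $c\mu^2/\Gamma^2$ under (A), and at least $c\mu^2/\Gamma$ under (M).

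**Proof** Suppose that $D\le\theta\mu^2/\Gamma^2$ under (A), or that $D\le\theta\mu^2/\Gamma$ under (M), for a small constant $\theta$. We show that every step satisfies

$$h\|\Delta\|+\|\nabla\phi_\mu(x^+)-\nabla\phi_\mu(x)\|\le C\sqrt\theta\,\mu.\tag{5}$$

Under (A), $h\ge H_{\min}$ gives $\|\Delta\|\le C\sqrt D\le C\sqrt\theta\rho^2$. So $s\ge\rho/2$ throughout, and the left side of (5) is at most $C\Gamma\sqrt D$.

Under (M), put $\vartheta_l=s_l(x^+)/s_l(x)$. The criterion gives

$$\mu\sum_l(\vartheta_l-1-\log\vartheta_l)\le\tfrac12(h+L)\|\Delta\|^2\le CD.$$

Since $D\le\theta\mu$, we get $|\vartheta_l-1|\le C\sqrt{D/\mu}\le C\sqrt\theta$. Again $s\ge\rho/2$ throughout. The gradient changes by at most $L\|\Delta\|+C(\mu/\rho)\sqrt{D/\mu}\le C\sqrt{\Gamma D}$, and $h\|\Delta\|\le C\sqrt{hD}\le C\sqrt{\Gamma D}$. This proves (5).

Optimality in (2) gives $-\nabla_i\phi_\mu(x)-h\Delta\in\partial r_i(x_i^+)$. Apply this at the last update of each block and sum (5) over the remaining steps. Every final residual is at most $CB\sqrt\theta\mu\le\mu$, a contradiction. ∎

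**Theorem 1** Let $\tau=0$, and use backtracking with the randomized rule on an instance of size at most $\Lambda$.

(a) With either criterion, $\mathbb E\,T(\epsilon)\le e^{C/\epsilon}$.

(b) With Assumption 4 and criterion (A), $\mathbb E\,T(\epsilon)\le C\epsilon^{-4/p}$.

(c) With Assumption 4 and criterion (M), $\mathbb E\,T(\epsilon)\le C\epsilon^{-1-2/p}$.

**Proof** Divide the run into windows of $B$ updates. A window that starts with $s<\rho$ is *good* if it begins with the block from Lemma 2. By (4), no such window occurs in case (a). Any other window is good if it includes every block. Each window is good with conditional probability at least $\min\{\pi_{\min},1/2\}$.

By Lemmas 2 and 3, a good window either contains the end of a stage or lowers the potential by at least $D_*$. In the three cases, $D_*$ equals $e^{-C/\epsilon}$, $c\epsilon^{4/p}$, and $c\epsilon^{1+2/p}$, respectively. There are $O(1+\log(1/\epsilon))$ stages, so at most $C/D_*$ windows are good. The expected number of windows is therefore $O(1/D_*)$. ∎

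## 6 Lower bounds on the iteration complexity

The constructions combine two effects. A penalty pins the iterates to a face on which the feasible set is a thin slab. The smooth term then leads them along a long corridor of small slope.

### 6.1 A long corridor in a bounded set

**Lemma 4** Let $q=256$, and let $N$ be a power of $q^2$. There is a self-avoiding nearest-neighbor path $P_0=0,P_1,\dots,P_N$ in $\mathbb Z^3$ with

$$\|P_k\|_\infty\le2\sqrt N,\qquad |k-l|\le8q^2\|P_k-P_l\|_\infty^2.$$

**Proof** Let $S$ consist of the first 1020 edges of the row-by-row path through $\{0,\dots,32\}^2$ that starts at the origin. Build a generator as follows. Walk along the first axis from 0 to 96. Then repeat 32 times: traverse $S$ in the current orthogonal plane, advance one unit, traverse $S$ backward, and advance one unit. Finally, continue along the axis to 256.

The generator is self-avoiding and has $256+64\cdot1020=q^2$ edges. Its off-axis part lies in the cube of radius $q/8$ about $(q/2,0,0)$.

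Starting from one edge, repeatedly scale the path by $q$ and replace each edge by a congruent lattice copy of the generator. The midpoint of a scaled edge has sup-distance at least $q/2$ from every other edge, so self-avoidance is preserved.

For each $i$ with $q^{2i}\le N$, the final path splits into pieces of $q^{2i}$ edges. Each piece lies within sup-distance $(q^i+q^{i-1}+\cdots)/8\le q^i/4$ of the corresponding edge of a self-avoiding path in $q^i\mathbb Z^3$. Taking $q^{2i}=N$ gives the first bound.

If $|k-l|>2q^{2i}$, then $P_k$ and $P_l$ belong to pieces whose corresponding edges share no vertex. Hence $\|P_k-P_l\|_\infty\ge q^i/2$. The largest such $i$ gives the second bound, and the case $|k-l|\le2$ is immediate. ∎

Split the path into maximal straight segments $[Y_i,Y_{i+1}]$, $0\le i<I$, with unit directions $e_i$ and lengths $\ell_i$. The *walls* of segment $i$ are the five signed coordinate vectors $\nu\ne e_i$. Put

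$$U_i=\Big\{\xi:\ \langle\xi-Y_i,\nu\rangle<\tfrac14\text{ for all walls }\nu,\quad\langle\xi-Y_{i+1},e_i\rangle<-\tfrac1{10}\Big\}.$$

We use the Whitney–Glaeser extension theorem (Whitney, 1934; Glaeser, 1958). Suppose that a function $F$ and a vector field $G$ on a closed subset of $\mathbb R^3$ satisfy

$$\|G(\xi)-G(\xi')\|\le M_0\|\xi-\xi'\|,\qquad|F(\xi')-F(\xi)-\langle G(\xi),\xi'-\xi\rangle|\le M_0\|\xi-\xi'\|^2.\tag{6}$$

Then $F$ has a $C^1$ extension to $\mathbb R^3$ whose gradient extends $G$ and has Lipschitz constant at most an absolute multiple of $M_0$.

**Lemma 5** There are an absolute constant $C_0$ and a function $F:\mathbb R^3\to\mathbb R$ with $C_0$-Lipschitz gradient such that $\nabla F(0)=-e_0$. On each $U_i$,

$$1\le\|\nabla F\|_\infty\le C_0,$$

and $\partial_\nu F(\xi)=1$ whenever $\nu$ is a wall with $\langle\xi-Y_i,\nu\rangle\ge1/10$.

**Proof** Fix three smooth functions on $\mathbb R$:

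- $V$ is even and convex, with $V(t)=|t|$ for $|t|\ge1/20$.
- $\chi$ is nonincreasing, equals 1 for $t\le-1/10$, and vanishes for $t\ge-1/20$.
- $V_+$ is nonnegative, equals $V(t)+t$ for $t\le0.3$, and vanishes for $t\ge1/3$.

We first define $F$ on the open tube of sup-radius $0.3$ around the path. The open cubes of radius $2/3$ about the vertices cover this tube. Each cube meets only the tubes of the edges incident to its center.

In the cube about an endpoint or a straight vertex $P_k$, use local coordinates with $\xi_1$ along the path, and set

$$F=-k-\xi_1+V(\xi_2)+V(\xi_3).\tag{7}$$

At a corner $P_k$, let $\xi_1$ follow the incoming direction and $\xi_2$ the outgoing direction, and set

$$F=-k+V(\xi_1)-\xi_2+V(\xi_3)+\chi(\xi_1)V_+(\xi_2).\tag{8}$$

For $\xi_1\le-1/10$ and $|\xi_2|<0.3$, formula (8) reduces to (7) along the incoming edge. For $\xi_2\ge1/3$, it reduces to (7) along the outgoing edge. So the definitions agree on overlaps.

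In (8), $\partial_1F\le-1$ if $\xi_1\le-1/20$, and $\partial_2F=-1$ otherwise. Together with (7), this gives the lower gradient bound. Formula (8) also gives

- $\partial_1F=\operatorname{sign}\xi_1$ for $|\xi_1|\ge1/10$;
- $\partial_3F=\operatorname{sign}\xi_3$ for $|\xi_3|\ge1/10$;
- $\partial_2F=-1$ for $\xi_2\le-1/10$.

These are the wall identities near the initial corner of a segment. Everywhere else in $U_i$ they follow from (7).

Now restrict $F$ and $G=\nabla F$ to the closed tube of radius $1/4$. The first two derivatives of $F$ are bounded by absolute constants on the larger tube. So Taylor's formula gives (6) when $\|\xi-\xi'\|\le1/25$. For more distant points, near $P_k$ and $P_l$, Lemma 4 gives

$$|F(\xi)-F(\xi')|\le|k-l|+C\le C\|\xi-\xi'\|^2.$$

Since $G$ is bounded, (6) holds again. The extension theorem completes the proof. ∎

To follow a sequence $\xi^0=0,\xi^1,\dots$ through the corridor, we divide time into phases. Time 0 is in phase 0. Phase $i+1$ starts at the first time after the start of phase $i$ at which $\langle\xi^j-Y_{i+1},e_i\rangle\ge-1/8$. The sequence *exits* when phase $I$ starts.

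A time $j$ in phase $i<I$ is *regular* if

$$\langle\xi^j-Y_i,\nu\rangle\le\tfrac15\text{ for all walls }\nu,\qquad\langle\xi^j-Y_{i+1},e_i\rangle<-\tfrac18.$$

A wall $\nu$ is *active* at time $j$ if $\langle\xi^j-Y_i,\nu\rangle>1/8$. At a regular time, the cube of radius $1/50$ about $\xi^j$ lies in $U_i$. On that cube, $\partial_\nu F=1$ for every active wall.

**Lemma 6** Suppose that times $0,\dots,j$ are regular and that all steps up to $\xi^{j+1}$ have sup-norm at most $1/100$. Suppose also that

$$\langle\xi^{j+1}-\xi^{j_1},\nu\rangle\le\tfrac1{100}\quad\text{whenever }\nu\text{ is active at all times }j_1,\dots,j.\tag{9}$$

Then time $j+1$ is regular or is the exit time. If these hypotheses hold at each step, a completed phase $i$ increases $\langle\xi,e_i\rangle$ by at least $2\ell_i/3$.

**Proof** Let $j$ be in phase $i$, and let $\nu$ be a wall of segment $i$. Take the smallest $i'\le i$ such that $e_{i'},\dots,e_{i-1}$ are all orthogonal to $\nu$. Then $\nu$ is a wall of segments $i',\dots,i$, and $\langle Y_{i'},\nu\rangle=\dots=\langle Y_i,\nu\rangle$.

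At the start of phase $i'$, the wall $\nu$ is inactive. Indeed, either $i'=0$, or $\nu=\pm e_{i'-1}$ and $|\langle\xi-Y_{i'},e_{i'-1}\rangle|\le1/8$ at that time. Consider the last time up to $j$ at which $\nu$ is inactive. One step from that time, followed by (9) if needed, gives

$$\langle\xi^{j+1}-Y_i,\nu\rangle\le\tfrac18+\tfrac2{100}<\tfrac15.$$

If the phase changes at $j+1$, these bounds carry over for $\nu\perp e_i$, and $|\langle\xi^{j+1}-Y_{i+1},e_i\rangle|\le1/8$. So the new phase, unless it is the exit, starts at a regular time with $\langle\xi^{j+1}-Y_{i+1},e_{i+1}\rangle\le1/5$. Consequently each completed phase $i$ advances by at least $\ell_i-1/5-1/8\ge2\ell_i/3$. ∎

### 6.2 Two hard instances

Let $\epsilon=\mu_k$ be small, and put $\mu'=\epsilon/\gamma$. We use one of two penalties on $z\in[0,1]$:

$$\begin{aligned}&\text{power:}&&r(z)=z^p,&&w_0=(12\mu'/p)^{1/p};\\&\text{log-sum:}&&r(z)=12\mu'\log(1+z/w),&&w_0=e^{-1/(12\mu')}.\end{aligned}$$

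The log-sum penalty (Candès et al., 2008) has a closed-form proximal mapping (Gong et al., 2013). Choose $w\in[w_0,\sqrt\eta\,w_0]$ so that

$$K:=2\epsilon/w^2=(1-\sigma/4)H_{\min}\eta^{k'}\quad\text{for an integer }k'.\tag{10}$$

In both cases $w=O(\epsilon)$, $K\to\infty$ as $\epsilon\to0$, and $0\le r\le2$. Moreover,

$$r'(z)\ge\frac{12\mu'}{z+w}\qquad(0<z\le1).\tag{11}$$

For the power penalty, this follows from $z+w\ge z^{1-p}w^p$.

At $z=0$, a pair of constraints $|d|\le z+w$ contributes to the last-stage potential the term

$$\beta(d)=-\epsilon\log(w^2-d^2),\qquad\beta'(d)=\frac{Kd}{1-d^2/w^2},\qquad\beta''\ge K.$$

A scalar variable $t$ keeps the corridor closed until the last stage. Put $R=(1-\gamma)/4$ and $t_1=(1-\gamma)R/2$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 for $t\le0$ and 0 for $t\ge t_1$. Fix a smooth $J$ supported in $(-1/10,1/10)^3$ with $\nabla J(0)=e_0$.

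For small $\delta>0$, take the largest $N$ in Lemma 4 with $4\delta\sqrt N\le1$, so that $N\ge c\delta^{-2}$. Define

$$Q(u,t)=\delta^2F(u/\delta)+\delta^2\psi(t)J(u/\delta),\qquad u\in\mathbb R^3.$$

The gradient of $Q$ is Lipschitz uniformly in $\delta$, with $\nabla Q(0,0)=0$ and $|\partial_tQ|\le C\delta^2$. For $u/\delta\in U_i$,

$$(1-C\psi(t))\,\delta\le\|\nabla_uQ\|_\infty\le C\delta.\tag{12}$$

The support of $J$ misses all the wall regions of Lemma 5. So $\partial_\nu Q=\delta$ on those regions, for every $t$.

Both instances have variables $u\in[-1,1]^3$, $t\in[0,t_1]$, and $z\in[0,1]$, the penalty $r(z)$, and the linear constraint $t\le R$. All intervals are imposed through the $r_i$. Initially $z=1$ and every other variable is zero.

**Instance I** Add $v\in[-1,1]^3$, write $d=u-v$, and impose $|d_l|\le z+w$ for $l=1,2,3$. Use eight scalar blocks, and set

$$f=Q(u,t)-\frac{\mu't}R,\qquad\delta=3\epsilon.$$

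**Instance II** Add a scalar $d\in[0,\lambda]$, where $\lambda=4w^2/(1-\gamma)$, and impose $|d|\le z+w$. Use the two blocks $(u,t,d)$ and $z$, and set

$$f=\kappa Q(u,t)-\frac{\mu't}R-ad,\qquad a=\frac{\beta(\lambda)-\beta(0)}\lambda,\qquad\delta=\frac{2H_{\max}\lambda}{\kappa\sqrt{1-\sigma}}.$$

Here the constant $\kappa\le1$ is so small that $\kappa\nabla Q$ is $(H_{\min}/2)$-Lipschitz and $\kappa\|\nabla_uQ\|_\infty\le H_{\min}\delta/100$ in (12). Note that $a=O(\epsilon)$.

For small $\epsilon$, both instances have size bounded in terms of $\gamma$ alone. With the power penalty they satisfy Assumption 4 with $M=1$. In both,

$$\partial_t\phi_\epsilon\le-\frac{\epsilon}{\gamma R}+\frac{\epsilon}{R-t_1}+C\delta^2\le-2\epsilon+C\delta^2<-\epsilon.\tag{13}$$

**Lemma 7** Consider either instance, with any delays and any updates satisfying (A). Before the last stage, $u$, $t$, and (in Instance I) $v$ remain zero. The last stage starts with $z=0$. In that stage, an update of $z$ returns 0 whenever it reads $z=0$ and $\|d\|_\infty\le w/2$.

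**Proof** At $u=0$ and $t=0$, with $v=0$ in Instance I, the derivatives of $\phi_\mu$ in $u$ and $v$ vanish. For $\mu\ge\mu'$ we have $\partial_t\phi_\mu=(\mu-\mu')/R\ge0$ there. So (2) leaves these variables unchanged.

If $\|d\|_\infty\le w/2$, each pair of constraints contributes at least $-8\mu/(3(z+w))$ to $\partial_z\phi_\mu$. There are at most three pairs. For $\mu\le\mu'$, inequality (11) then gives

$$r'(z)+\partial_z\phi_\mu\ge\frac{4\mu'}{z+w}\ge2\mu'\qquad(0<z\le1).$$

Thus (3) forces $z=0$ at the end of the stage with parameter $\mu'$. In the last stage, any move from $z=0$ to $z>0$ raises the potential and violates (A). ∎

### 6.3 Arbitrary steps and time perturbation

**Theorem 2** Consider Instance I in either of the following settings.

(a) There are no delays. The blocks and the parameters $h>0$ are chosen arbitrarily, subject to (A).

(b) The delays are bounded by a fixed $\tau$, and blocks follow the randomized rule. Backtracking uses either (M), or (A) with $H_{\min}=H_{\max}$ and $\eta\ge2$.

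For all sufficiently small $\epsilon$, the number of updates before the first $\epsilon$-stationary iterate, and hence $T(\epsilon)$, is at least

$$c\,\epsilon^{-1-2/p}\quad\text{for the power penalty},\qquad e^{\gamma/(6\epsilon)}\quad\text{for the log-sum penalty}.$$

In (a) this holds for every run. In (b) it holds with probability at least $1-\epsilon$, and only the threshold on $\epsilon$ depends on $\tau$.

**Proof** Count time from the start of the last stage, and put $\xi^j=u^j/\delta$. Let $\mathcal I_l^j$ be the smallest interval containing $u_l$ and $v_l$ at times $\max\{0,j-\tau\},\dots,j$. Put $T_0=\lfloor c/(\epsilon w^2)\rfloor$ with $c$ small. We prove by induction on $j\le T_0$ that

$$j\text{ is regular},\qquad z^j=0,\qquad|\mathcal I_l^j|\le w^{4/3}\quad(l=1,2,3).\tag{14}$$

This holds at $j=0$ by Lemma 7. Note that $w^{4/3}$ is both $o(w)$ and $o(\delta)$.

*Step 1: form of an update.* Assume (14) up to time $j$. The point read has $\|\hat d\|_\infty=o(w)$ and $\|\hat u-u^j\|_\infty=o(\delta)$. By Lemma 7, $z$ stays zero.

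An accepted trial for $u_l$ or $v_l$ is strictly feasible, so it differs from the value read by less than $2w$. It therefore does not reach the ends of $[-1,1]$. Put $\hat K=K/(1-\hat d_l^2/w^2)=(1+o(1))K$ and $\omega=\hat K/h$. The update is

$$u_l^+=(1-\omega)\hat u_l+\omega(\hat v_l-\zeta)\qquad\text{or}\qquad v_l^+=(1-\omega)\hat v_l+\omega\hat u_l,\tag{15}$$

where $\zeta=\partial_{u_l}Q(\hat u,\hat t)/\hat K$. By (12), $|\zeta|\le E:=Cw^2$.

If the relevant derivative vanishes, (15) holds for every $\omega$, and we take $\omega=1$. Otherwise we use that $\phi_\epsilon$ is $(K-L)$-strongly convex along the coordinate. This gives

$$(2-\sigma)h\ge K-L\ \text{ under (A)},\qquad(1-\sigma)h\ge K-L\ \text{ under (M)}.\tag{16}$$

*Step 2: setting (a).* By (16), $0<\omega\le2-\sigma/2$. By (15), $|d_l^+|\le|1-\omega||d_l|+\omega E$. The bound $|d_l|\le4E/\sigma$ is therefore preserved, both for $\omega\le1$ and for $\omega>1$. This gives the last part of (14), and shows that each step of $u$ has length $O(E)=o(\delta)$.

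Suppose that a wall $\nu$, parallel to coordinate $l$, is active at times $j_1,\dots,j$. During these times, an update of $u_l$ or $v_l$ changes $\Phi_\epsilon$ by exactly the change in

$$\delta\langle u,\nu\rangle+\beta(d_l).$$

Other updates leave this quantity unchanged, so by (A) it is nonincreasing. Hence

$$\langle u^{j+1}-u^{j_1},\nu\rangle\le\frac{\beta(d_l^{j_1})-\beta(0)}\delta=O(KE^2/\delta)=O(E).$$

This proves (9), so Lemma 6 applies. Exiting takes at least $cN\delta/E$ updates.

*Step 3: step sizes in setting (b).* We claim that

$$\omega_0:=\frac{1-\sigma}{2\eta}\le\omega\le1.\tag{17}$$

Any $h\ge2K/(1-\sigma)$ gives a step of length $o(w)$. Along it, the coordinate derivative is $(1+o(1))K$-Lipschitz, so both criteria hold. This proves the lower bound.

Under (M), the upper bound follows from (16). Under (A), relations (10) and (16) give $h>H_{\min}\eta^{k'}/2\ge H_{\min}\eta^{k'-1}$. Since $h/H_{\min}$ is a power of $\eta$, we get $h\ge K/(1-\sigma/4)$. So $\omega\le1$ in this case too.

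*Step 4: the intervals in setting (b).* By (15) and (17), one update lengthens $\mathcal I_l$ by at most $E$. Moreover, $2\tau+1$ consecutive updates of $v_l$ multiply its length by at most $1-\omega_0$. Indeed, these updates never enlarge the interval. The last $\tau+1$ of them read the same value $u_l$, and so write into $u_l+(1-\omega_0)(\mathcal I_l-u_l)$.

Divide the first $T_0$ updates into stretches of length $Z=\lceil w^{-1/2}\rceil$, continuing the random block sequence if the run has stopped. Consider the event that every complete stretch contains such a run of $v_l$-updates for each $l$. Since $T_0=O(w^{-3})$, this event fails with probability at most

$$3T_0\big(1-\pi_{\min}^{2\tau+1}\big)^{\lfloor Z/(2\tau+1)\rfloor}\le\epsilon.$$

On this event, the lengths $W$ and $W'$ of $\mathcal I_l$ at the two ends of a stretch satisfy $W'\le(1-\omega_0)W+ZE$. Thus, up to time $j+1$,

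$$|\mathcal I_l|\le(1+1/\omega_0)ZE=O(w^{3/2})\le w^{4/3}.$$

In particular, steps of $u$ have length $o(\delta)$.

For a signed coordinate vector $\nu$, consider the maximum of $\langle u,\nu\rangle$ and $\langle v,\nu\rangle$ over the last $\tau+1$ iterates. It exceeds the current $\langle u,\nu\rangle$ by at most $w^{4/3}$. By (15) and (17), it grows by at most $E$ per update. It does not grow while $\nu$ is active, because the term $-\omega\zeta$ then points against $\nu$.

This proves (9), so Lemma 6 applies. A completed phase $i$ takes at least $(2\ell_i\delta/3-w^{4/3})/E\ge\ell_i\delta/(2E)$ updates.

*Step 5: conclusion.* In both settings, exiting takes at least $cN\delta/E\ge c/(\epsilon w^2)$ updates. This exceeds $T_0$ if the constant in $T_0$ is small enough, which closes the induction.

It remains to check Definition 1. If $t<t_1$, the multiplier of $t\le R$ is at most $\epsilon/(R-t_1)$, and the subdifferential for $t$ lies in $(-\infty,0]$. By the estimate in (13), the residual of $t$ exceeds $\epsilon$. This covers all earlier stages too.

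If $t=t_1$ at a regular time, then (12) gives $|\partial_{u_l}Q|\ge3\epsilon$ for some $l$. The multipliers cancel in the sum of the signed residuals of $u_l$ and $v_l$, so one of the two exceeds $\epsilon$ in absolute value. Hence no iterate up to time $T_0$ is $\epsilon$-stationary. Substituting the two values of $w$ proves the theorem. ∎

### 6.4 Sufficient decrease vs. majorization

Criterion (A) lets progress in some coordinates of a block pay for an undamped oscillation in another. This accounts for the larger exponent in Theorem 1(b).

**Theorem 3** Consider Instance II with the power penalty. Let $\tau=0$, and use backtracking with (A), any block order, and any first trials in $[H_{\min},H_{\max}]$. Then $T(\epsilon)\ge c\,\epsilon^{-4/p}$ for all sufficiently small $\epsilon$.

**Proof** Since $\lambda\le w/2$, Lemma 7 gives $z=0$ throughout the last stage. Up to a constant, the potential is then the sum of

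$$\varphi_1(u,t)=\kappa Q(u,t)-\frac{\mu't}R-\epsilon\log(R-t)\qquad\text{and}\qquad\varphi_2(d)=\beta(d)-ad.$$

The choice of $a$ gives $\varphi_2(0)=\varphi_2(\lambda)$. By strong convexity, both $a=-\varphi_2'(0)$ and $\varphi_2'(\lambda)$ are at least $K\lambda/2=4\epsilon/(1-\gamma)$.

The stopping test of the preceding stage gives $\beta'(d)\le\gamma a+\epsilon$. So the last stage starts with $\varphi_2'(d)\le-3\epsilon$. Test (3) fails at this starting value of $d$, and also at $d=0$ and $d=\lambda$.

We show by induction that, until $u/\delta$ exits, every time is regular and every update of $(u,t,d)$ accepts its first trial $h\le H_{\max}$. Since $\lambda=O(\epsilon^2)$, these trials send $d$ successively to $\lambda,0,\lambda,0,\dots$. The first move raises $\varphi_2$ by $O(\epsilon\lambda)$, and later moves leave it unchanged.

Let $\Delta_1$ be the trial step in $(u,t)$. The gradient of $\varphi_1$ is $H_{\min}$-Lipschitz on the domain, so this projected gradient step lowers $\varphi_1$ by at least $h\|\Delta_1\|^2/2$. Thus (A) holds if

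$$(1-\sigma)\|\Delta_1\|^2\ge\lambda^2+\frac2h\big(\varphi_2(d^+)-\varphi_2(d)\big).\tag{18}$$

If $t_1-t\ge\epsilon/H_{\max}$, then (13) gives $\|\Delta_1\|\ge\epsilon/H_{\max}$, while the right side of (18) is $O(\epsilon^3)$. This case includes the first move. Otherwise $\psi(t)=o(1)$, and (12) gives

$$\|\Delta_1\|\ge\frac{\kappa\delta}{2H_{\max}}=\frac{\lambda}{\sqrt{1-\sigma}}.$$

So (18) holds in both cases.

By the choice of $\kappa$, each step of $u/\delta$ has sup-norm at most $1/100$. It never has a positive component along an active wall. Lemma 6 therefore preserves regularity and shows that exiting takes at least $N$ updates. Until then, (3) fails in the coordinate $d$. Finally,

$$N\ge c\delta^{-2}\ge cw^{-4}\ge c\epsilon^{-4/p}.\qquad∎$$

Unlike Theorem 2, this result concerns only the termination time. Earlier iterates may be $\epsilon$-stationary with multipliers other than those used in (3).

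### 6.5 A fixed problem

The $O(1/\epsilon)$ bound also fails when its constant may depend arbitrarily on the instance.

**Proposition 1** Let $\alpha=(1-\gamma)/7$. Minimize $u^4/4+\sqrt z$ over the scalar blocks $u\in[-1,1]$, $v\in[-3,3]$, and $z\in[0,1]$, subject to $|u-v|\le z$ and $u\ge-\alpha$. Every delay-free run satisfying (A) has $T(\epsilon)=\Omega(\epsilon^{-5/3})$.

**Proof** Put $d=u-v$, and consider the end of a stage with small $\mu$. Feasibility gives $|v|\le2$, so the test for $v$ gives $2|d|\le z^2-d^2$. In particular $|d|\le z/2$. The tests for $z$ and $u$ exclude $z=1$ and $u=1$, and give

$$2\mu\le\sqrt z\le8\mu,\qquad\Big|u^3-\frac\mu{\alpha+u}\Big|\le2\mu.$$

The second inequality implies $u>0$ and $1/\alpha-3\le u^3/\mu\le1/\alpha+2$. At the end of the next stage, $u^3\le\gamma\mu(1/\alpha+2)\le\mu(1/\alpha-5)$. So $u$ must travel at least $c\mu^{1/3}$ during that stage.

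Throughout that stage, monotonicity of $\Phi_{\gamma\mu}$ gives $\sqrt z-2\gamma\mu\log(z/\mu^2)\le C\mu$, and hence $z\le C\mu^2$. By feasibility, each update moves $u$ by less than $2z$. The stage therefore needs at least $c\mu^{-5/3}$ updates. ∎

## 7 Conclusions

We have determined the worst-case expected number of updates of delay-free ATP with randomized block selection. For any sufficiently large fixed size bound, the orders are as follows.

| Penalties | Original criterion (A) | Majorization criterion (M) |
|---|---|---|
| Lipschitz on convex domains | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-3})$ |
| $p$-Hölder on convex domains | $\Theta(\epsilon^{-4/p})$ | $\Theta(\epsilon^{-1-2/p})$ |
| Lower semicontinuous | $\exp(\Theta(1/\epsilon))$ | $\exp(\Theta(1/\epsilon))$ |

The last column cannot be improved by changing the block order or the step sizes within (A). Under the conditions of Theorem 2(b), bounded time perturbation cannot improve it either.

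We have not proved upper bounds with delays, and Theorem 2(b) does not cover criterion (A) with arbitrary backtracking parameters. For (A) restricted to scalar blocks, our results place the exponent between $1+2/p$ and $4/p$.

## References

Assouad P, 1983. Plongements lipschitziens dans $\mathbb R^n$. *Bull Soc Math France*, 111:429-448.

Azmi B, De Marchi A, 2026. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813.

Beck A, Teboulle M, 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J Imag Sci*, 2(1):183-202.

Bertsekas DP, Tsitsiklis JN, 1989. Parallel and Distributed Computation: Numerical Methods. Prentice Hall.

Bian W, Chen X, Ye Y, 2015. Complexity analysis of interior point algorithms for non-Lipschitz and nonconvex minimization. *Math Program*, 149:301-327.

Bolte J, Sabach S, Teboulle M, 2014. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math Program*, 146:459-494.

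Bubeck S, Mikulincer D, 2020. How to trap a gradient flow. arXiv:2001.02968.

Candès EJ, Wakin MB, Boyd SP, 2008. Enhancing sparsity by reweighted $\ell_1$ minimization. *J Fourier Anal Appl*, 14:877-905.

Carmon Y, Duchi JC, Hinder O, Sidford A, 2020. Lower bounds for finding stationary points I. *Math Program*, 184:71-120.

Cartis C, Gould NIM, Toint PL, 2010. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J Optim*, 20(6):2833-2852.

De Marchi A, Themelis A, 2022. An interior proximal gradient method for nonconvex optimization. arXiv:2208.00799.

Dvurechensky P, Staudigl M, 2024. Barrier algorithms for constrained non-convex optimization. arXiv:2404.18724.

Glaeser G, 1958. Étude de quelques algèbres tayloriennes. *J Anal Math*, 6:1-124.

Gong P, Zhang C, Lu Z, Huang J, Ye J, 2013. A general iterative shrinkage and thresholding algorithm for non-convex regularized optimization problems. Proc 30th Int Conf on Machine Learning.

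Haeser G, Liu H, Ye Y, 2019. Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. *Math Program*, 178:263-299.

Hinder O, Ye Y, 2018. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. arXiv:1807.00404.

Liu R, Sun WC, Hou T, Hu CH, Qiao LB, 2019. Block coordinate descent with time perturbation for nonconvex nonsmooth problems in real-world studies. *Front Inform Technol Electron Eng*. https://doi.org/10.1631/FITEE.1900341

Usmanova I, As Y, Kamgarpour M, Krause A, 2022. Log barriers for safe black-box optimization with application to safe reinforcement learning. arXiv:2207.10415.

Vavasis SA, 1993. Black-box complexity of local minimization. *SIAM J Optim*, 3(1):60-80.

Whitney H, 1934. Analytic extensions of differentiable functions defined in closed sets. *Trans Am Math Soc*, 36(1):63-89.

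Whitney H, 1935. A function not constant on a connected set of critical points. *Duke Math J*, 1(4):514-517.
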